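# Semidefinite Models for Positive Functions Saturate at Smoothness Four in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a positive function by convex optimization requires a convex family of nonnegative functions with a tractable description. We ask how large such a description must be when it consists of linear matrix inequalities, with arbitrary basis functions and auxiliary variables. Size is the number of matrix entries. For nonnegative β-Hölder functions on ℝ^d with β ≤ 4, size of order ε^{−d/β} suffices for uniform accuracy ε on the unit cube, as it does without positivity. We prove that four is the exact threshold over all dimensions. For every η > 0 and every sufficiently large fixed d, a model that uniformly approximates the nonnegative quartic polynomials with bounded coefficients needs size at least cε^{−(1−η)d/4}, while size Cε^{−d/4} suffices. This makes Scheiderer's nonrepresentability theorem quantitative, with an asymptotically sharp exponent. For every d ≥ 40 we also obtain a weaker, explicit power of 1/ε, which extends to the Poisson likelihood.

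## 1 Introduction

Intensities of point processes, triggering functions and probability densities must all be nonnegative. Yang et al. [2019] compare three ways to enforce this during learning. One can project onto a convex set of positive functions, which they implement as a quadratic program. One can use a link function such as x = y², which gives up convexity. Or one can use their pseudo mirror descent, which updates multiplicatively.

Their case against the first approach is its cost. That cost might be an artifact of the chosen representation, and later work has proposed others, based on second-order cones and on positive semidefinite (PSD) matrices. This leaves a basic question:

*Is there a tractable convex model that guarantees positivity and approximates smooth functions as efficiently as an unconstrained linear model?*

We answer this question for models described by linear, second-order cone or semidefinite constraints.

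### 1.1 Our Contribution

- **Positivity is free up to smoothness four.** For β ≤ 4 and every d, a semidefinite model of the optimal size ε^{−d/β} approximates all nonnegative β-Hölder functions (Theorem 3).
- **No semidefinite model goes further in high dimension.** For large fixed d, nonnegative quartics alone force size ε^{−(1−η)d/4} in the uniform norm (Theorem 4, the main result). Hence, for each β > 4, the optimal size is unattainable in all sufficiently large dimensions.
- **An explicit bound holds from dimension 40 on.** It applies to the uniform norm, the L₁ norm and the Poisson likelihood (Theorem 6 and Corollary 9).

### 1.2 Related Work

**Models for positive functions.** Marteau-Ferey et al. [2020] introduced kernel PSD models, and Aubin-Frankowski and Szabó [2020] imposed positivity through second-order cones. Approximation rates for PSD models are known for targets that are sums of squares of smooth functions [Rudi and Ciliberto, 2021; Woodworth et al., 2022]. The order four comes from Fefferman and Phong [1978], who decomposed nonnegative C^{3,1} functions into squares. Our upper bound adapts their completion of squares to polynomials.

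**Exact representations.** Scheiderer [2018] proved that the cone of nonnegative quartics in d ≥ 3 variables has no exact semidefinite representation. His argument differentiates a semialgebraic square root at a generic point. Fawzi [2021] adapted it to separable states, using Choi's biquadratic form. These results give no rate of approximation. Proposition 8 is a version of their argument that is stable under errors and independent of the matrix order.

**Approximate representations.** Lee et al. [2015] derived semidefinite lower bounds from low-degree approximations of PSD factorizations. Recent advances include Kothari and Lin [2026], Gharibian et al. [2026], and the preprint arXiv:2612.35578, which approximates noise-smoothed PSD functions on the hypercube by PSD polynomials. We share the strategy of passing to polynomial factors. Those bounds grow with the number of variables, but for a fixed number of variables they do not diverge as ε → 0. We know of no published bound that is a power of 1/ε for nonnegative polynomials of fixed degree and dimension. For comparison, second-order cones have polyhedral approximations of size logarithmic in 1/ε [Ben-Tal and Nemirovski, 2001].

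## 2 Approximating Positive Functions with Semidefinite Models

We write ⟨A,B⟩ = tr(AB) and ‖·‖_p for the Schatten norms. Constants c, C > 0 may depend on dimensions, degrees and smoothness. They never depend on the accuracy or on the size of a matrix factorization.

### 2.1 Models and Their Size

**Definition 1.** A *semidefinite model* is a nonempty family

$$\mathcal M=\{x_\theta:\ \theta\in\mathbb R^p,\ A_1(\theta)\succeq0,\dots,A_l(\theta)\succeq0\}$$

of nonnegative functions on [0,1]^d. Here x_θ and the symmetric r_i × r_i matrices A_i(θ) are affine in θ, and l ≥ 1. The *order* of the model is r = Σr_i, and its *size* is N = Σr_i(r_i+1)/2.

The number of parameters p is unrestricted, and the functions need not be continuous. Nonnegative mixtures, kernel PSD models with finitely many centers, and each level of a sum-of-squares hierarchy are examples. A family whose members are only at least −ε becomes a model after adding ε.

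The following is a form of the factorization theorem of Gouveia et al. [2013].

**Lemma 2.** *Put A(θ) = diag(1, A₁(θ), …, A_l(θ)). There are PSD matrices B(ξ), with the same block structure, such that x_θ(ξ) = ⟨A(θ), B(ξ)⟩ for all feasible θ and all ξ ∈ [0,1]^d.*

We consider two classes of targets.

- 𝓗_{d,β} consists of the nonnegative functions on ℝ^d whose derivatives of order at most k = ⌈β⌉−1 are bounded by 1, and whose k-th derivatives are (β−k)-Hölder with constant 1.
- 𝒬_d consists of the polynomials of degree at most four that are nonnegative on ℝ^d and have coefficients in [−1,1].

For a class 𝒞, let N(𝒞,ε) be the least size of a model that approximates every member of 𝒞 within ε, uniformly on [0,1]^d. Throughout, ε is sufficiently small.

### 2.2 Main Results

**Theorem 3.** *For all d ≥ 1 and β > 0,*

$$c\,\varepsilon^{-d/\beta}\le N(\mathcal H_{d,\beta},\varepsilon)\le C\varepsilon^{-d/\min\{\beta,4\}},\qquad N(\mathcal Q_d,\varepsilon)\le C\varepsilon^{-d/4}.$$

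*The upper bounds use blocks whose order depends only on d.*

**Theorem 4.** *For every η > 0 there is d₀ such that, for each d ≥ d₀,*

$$N(\mathcal Q_d,\varepsilon)\ge c\,\varepsilon^{-(1-\eta)d/4}.$$

*The same bound holds for 𝓗_{d,β}, for every β > 0.*

The last assertion follows from the first, since a fixed smooth cutoff maps 𝒬_d into a multiple of 𝓗_{d,β}. The two theorems together identify the threshold.

**Corollary 5.** *The bound N(𝓗_{d,β},ε) = O(ε^{−d/β}) holds in every dimension if and only if β ≤ 4.*

Our value of d₀ is very large. The next theorem trades the sharp exponent for an explicit dimension. It also bounds the order r, which is at most N.

**Theorem 6.** *Let d ≥ 40 and κ = ⌊d/4⌋ − 9. A model that approximates 𝒬_d uniformly within ε has order r ≥ cε^{−κ/4}. A model of integrable functions that approximates 𝒬_d within ε in L₁ has order r ≥ cε^{−κ/10}.*

A set of quartics within Hausdorff distance ε of 𝒬_d becomes a model after adding Cε. This gives a quantitative form of Scheiderer's theorem.

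**Corollary 7.** *Every semidefinite description, with auxiliary variables, of a set of quartics within Hausdorff distance ε of 𝒬_d has order at least cε^{−κ/4} if d ≥ 40. It has size at least cε^{−(1−η)d/4} if d ≥ d₀(η).*

### 2.3 The Obstruction

Choi [1975] found a nonnegative biquadratic form on ℝ³ × ℝ³ that is not a sum of squares of bilinear forms. Such sums form a closed cone. After adding a small multiple of |z|²|w|², we may therefore fix a biquadratic form Q such that

$$Q(z,w)\ge c|z|^2|w|^2,\qquad Q\text{ is not a sum of squares of bilinear forms.}\tag{1}$$

We view Q as a quartic form on ℝ⁶, and write 𝔹_n for the closed unit ball of ℝⁿ.

**Proposition 8.** *For every k there is c_k > 0 with the following property. If A and B are matrix polynomials of degree at most k and of any common order, both PSD on 𝔹₆, then*

$$\int_{\mathbb B_6}\int_{\mathbb B_6}\big|\langle A(s),B(t)\rangle-Q(t-s)\big|\,ds\,dt\ge c_k .$$

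The factors in Lemma 2 can be arbitrarily rough. We smooth them by averaging along random affine subspaces, which preserves positive semidefiniteness.

For Theorem 6, we spend half of the coordinates on each factor. For Theorem 4, we spend almost all coordinates on B, leaving only n ≪ d variables. We then smooth A by averaging over a family of nonnegative quartics in those n variables that has D ≫ d parameters.

## 3 Consequence for Point Process Estimation

For a Poisson process on [0,1]^d with intensity x\*, the expected negative log-likelihood is f(x) = ∫(x − x\* log x). This is the objective minimized by Yang et al. [2019] when d = 1.

**Corollary 9.** *Let d ≥ 40. Suppose that for every x\* ∈ 𝒬_d, a model of integrable functions contains some x with f(x) − f(x\*) ≤ ε. Then its order is at least cε^{−κ/20}.*

*Proof.* The inequality log u ≤ 2(√u − 1) gives f(x) − f(x\*) ≥ ∫(√x − √x\*)². By Cauchy–Schwarz, ∫|x − x\*| ≤ C√ε. Now apply Theorem 6. □

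These intensities lie in a linear space of fixed dimension. The growth in model size is therefore caused entirely by the need to certify positivity.

## 4 Conclusion

In high dimension, no semidefinite model for positive functions can exploit more than about four derivatives in the uniform norm. Keeping the unconstrained rate requires leaving this class of models, for example by clipping a linear model at zero.

Our bounds concern the size of a representation, not sample complexity. They do not cover link functions or pseudo mirror descent. The exact exponent for β > 4 in a given dimension remains open, and we prove no separation for d < 40.

# Appendix

**Table of Contents.** A. Proof of Lemma 2. B. Proof of Theorem 3. C. Proof of Proposition 8. D. Proof of Theorem 6. E. Proof of Theorem 4.

## A Proof of Lemma 2

Let θ₀ lie in the relative interior of the feasible set Θ. Then ker A_i(θ₀) ⊂ ker A_i(θ) for every θ ∈ Θ. Restrict θ to the affine hull of Θ, and compress each A_i to the range of A_i(θ₀). The constraints are now strictly feasible.

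For fixed ξ, the affine function θ ↦ x_θ(ξ) is nonnegative on Θ. Semidefinite duality, with dual attainment, gives

$$x_\theta(\xi)=b_0(\xi)+\sum_i\langle A_i(\theta),B_i(\xi)\rangle,\qquad b_0(\xi)\ge0,\quad B_i(\xi)\succeq0 .$$

Extend each B_i by zero and take B = diag(b₀, B₁, …, B_l). □

**Conventions.** Rescaling lets us replace [0,1]^d by any fixed box, and the coefficient bound in 𝒬_d by any constant. This changes ε by a constant factor.

Our targets will range over compact families. We round their parameters to a fine finite net, and replace model functions by their values on a fine grid. In the L₁ case we use cell averages instead. After doubling ε, we may thus assume that the factors are Borel functions with finitely many values.

A *congruence* replaces (A,B) by (SAS, S⁻¹BS⁻¹) with S ≻ 0. It preserves ⟨A,B⟩.

## B Proof of Theorem 3

### B.1 A Technical Lemma

**Lemma 10.** *Let p have degree at most three, with p(y) + |y|⁴ ≥ 0 on ℝ^d. There are a sum of squares σ of degree at most four and a number L ≥ 0 such that |p − σ − L(1−|y|²)| ≤ C(d) on 𝔹_d.*

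*Proof.* Let F_L = p + 2|y|⁴ + L|y|² attain its minimum μ_L at y_L. Then μ_L is nondecreasing in L, and L|y_L|² ≤ μ_L ≤ p(0). Take the least L ∈ {1,2,4,…} with |y_L| ≤ 2. If L > 1, then μ_L ≥ μ_{L/2} ≥ 2L. In either case, μ_L − L + 1 ≥ 0.

Expand

$$F_L(y_L+u)-\mu_L=H(u)+T(u)+2|u|^4\ge0,$$

where H and T are forms of degrees two and three. On each line through the origin, nonnegativity gives H ≥ 0 and T² ≤ 8H|u|⁴.

Rotate so that H = Σh_i u_i² with h₁ ≥ … ≥ h_d ≥ 0. Write T = Σu_i q_i(u_i,…,u_d) with quadratic forms q_i. On the span of e_i,…,e_d we have |T| ≤ √(8h_i)|u|³. Hence q_i = 2√h_i q̃_i, where q̃_i has bounded coefficients, and

$$H+T=\sigma_0-\sum_i\tilde q_i^{\,2},\qquad \sigma_0=\sum_i(\sqrt{h_i}\,u_i+\tilde q_i)^2 .$$

For y ∈ 𝔹_d we have |u| ≤ 3. Therefore p = σ₀ + (μ_L − L + 1) + L(1−|y|²) + O(1). □

### B.2 The Main Proof

We may assume β ≤ 4 in the upper bound, since 𝓗_{d,β} lies in a multiple of 𝓗_{d,4} otherwise. The argument with β = 4 also covers 𝒬_d.

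Partition the cube into O(h^{−d}) cells of diameter at most h. On a cell containing ξ₀, put y = (ξ − ξ₀)/h. Let the model consist of all functions that have the form σ(y) + L(1−|y|²) on every cell, with σ and L as in Lemma 10. Each cell needs one Gram matrix of order (d+1)(d+2)/2 and one scalar inequality.

For a target x, Taylor's theorem gives a polynomial p₀ of degree at most three with

$$|h^{-\beta}x(\xi_0+hy)-p_0(y)|\le C|y|^\beta\le C(1+|y|^4)\qquad\text{on }\mathbb R^d .$$

Lemma 10 applies to p₀/C + 1, so the approximation error is O(h^β). Taking h = cε^{1/β} proves the upper bounds.

For the lower bound, take ν ≥ cε^{−d/β} disjoint nonnegative bumps of height 3ε, all of whose subsums lie in 𝓗_{d,β}. By Lemma 2, the model lies in a linear space of dimension at most N+1. If N+1 < ν, some a ≠ 0 is orthogonal to the values of all model functions at the bump centers ξ_i. The sum x of the bumps with a_i > 0, or of those with a_i < 0, satisfies |Σa_i x(ξ_i)| ≥ (3ε/2)Σ|a_i|. This contradicts approximation within ε. □

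## C Proof of Proposition 8

We use the following published results.

1. **Matrix Fejér–Riesz theorem** [Rosenblum, 1968]. A PSD matrix trigonometric polynomial of degree k equals V(φ)\*V(φ), where V(φ) = Σ_{l=0}^k V_l e^{ilφ}.
2. **Lipschitz continuity of the modulus** [Davies, 1988]. With |V| = (V\*V)^{1/2}, we have ‖|V| − |W|‖₄ ≤ C‖V − W‖₄ for an absolute constant C.
3. **Differentiability.** The Schatten 4-norm is uniformly convex, with a modulus independent of the order [McCarthy, 1967]. Ultraproducts of these spaces are therefore uniformly convex, hence reflexive. Lipschitz maps from open subsets of ℝⁿ into reflexive spaces are differentiable almost everywhere [Benyamini and Lindenstrauss, 2000].

We also need an elementary fact. If X is a matrix polynomial of bounded degree that is PSD on 𝔹_n, then every coefficient X_μ satisfies

$$\pm X_\mu\preceq C\int_{\mathbb B_n}X .\tag{2}$$

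To see this, apply the equivalence of norms to each nonnegative scalar polynomial aᵀXa.

Suppose the proposition fails. Then there are pairs (A_ν,B_ν) for which the integral tends to zero. The functions ⟨A_ν(s),B_ν(t)⟩ have bounded degree, so they converge uniformly to Q(t−s).

**Step 1: Normalization.** Adding small multiples of the identity, assume that ∫A_ν and ∫B_ν are positive definite. A congruence makes both equal to one matrix M_ν. Then

$$\|M_\nu\|_2^2=\iint\langle A_\nu(s),B_\nu(t)\rangle\,ds\,dt\le C .$$

By (2), ‖A_ν(s)‖₂ ≤ C and ‖B_ν(t)‖₂ ≤ C on 𝔹₆.

**Step 2: The square roots are Lipschitz.** Take s, s′ of norm at most 1/2. Parametrize the chord of 𝔹₆ through them as a₀ + a₁cos φ. The corresponding angles can be chosen with |φ − φ′| ≤ C|s − s′|.

By the first result, A_ν = V\*V on this chord. Moreover, ‖V(φ)‖₄² = ‖A_ν‖₂ ≤ C. The Fourier coefficients V_l are then bounded in ‖·‖₄, so V is C-Lipschitz in that norm. Since A_ν^{1/2} = |V|, the second result gives

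$$\|A_\nu(s)^{1/2}-A_\nu(s')^{1/2}\|_4\le C|s-s'| .$$

The same holds for B_ν.

**Step 3: Differentiation.** Along a free ultrafilter, the square roots define Lipschitz maps α and ψ from the ball of radius 1/2 into an ultraproduct E of Schatten 4-spaces. Since ‖XY‖₂ ≤ ‖X‖₄‖Y‖₄, matrix multiplication induces a bounded bilinear map from E × E into a Hilbert space. The identity ⟨A,B⟩ = ‖A^{1/2}B^{1/2}‖₂² gives

$$\|\alpha(s)\psi(t)\|^2=Q(t-s).$$

Choose a point t₀ at which both maps are differentiable. Put s = t₀ − h(z,0) and t = t₀ + h(0,w). Because Q(z,0) = Q(0,w) = 0, the products α(s)ψ(t₀), α(t₀)ψ(t) and α(t₀)ψ(t₀) all vanish. Hence

$$h^4Q(z,w)=\big\|(\alpha(s)-\alpha(t_0))(\psi(t)-\psi(t_0))\big\|^2 .$$

Dividing by h⁴ and letting h → 0 gives

$$Q(z,w)=\big\|D\alpha(t_0)(z,0)\;D\psi(t_0)(0,w)\big\|^2 .$$

The vector on the right is bilinear in (z,w), and its values span a finite-dimensional space. Expanding it in an orthonormal basis writes Q as a sum of squares of bilinear forms. This contradicts (1). □

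## D Proof of Theorem 6

### D.1 A Technical Lemma

We extend functions on [−R,R)ⁿ periodically. Their Fourier coefficients are indexed by λ ∈ (π/R)ℤⁿ.

**Lemma 11.** *Let X be a bounded, measurable, periodic function with real PSD values, and suppose Σ|λ|^k‖X̂(λ)‖₂ < ∞. Identify X with its continuous version. Given Y ≻ 0 and ρ > 0, there are Z ⪰ 0 and a matrix polynomial X̃ of degree less than k such that*

$$X(t)\preceq\tilde X(t)\preceq X(t)+2\rho^kZ\quad(|t|\le\rho),\qquad \langle Y,Z\rangle\le2\sum_\lambda|\lambda|^k\|Y^{1/2}\hat X(\lambda)Y^{1/2}\|_1 .$$

*If Y = I, then also ‖Z‖₂ ≤ 2Σ|λ|^k‖X̂(λ)‖₂.*

*Proof.* For symmetric E, put |E|_Y = Y^{−1/2}|Y^{1/2}EY^{1/2}|Y^{−1/2}. Then ±E ⪯ |E|_Y. Set

$$Z=\sum_\lambda|\lambda|^k\big(|\operatorname{Re}\hat X(\lambda)|_Y+|\operatorname{Im}\hat X(\lambda)|_Y\big).$$

Let P be the Taylor polynomial of X of degree k−1 at zero. The corresponding remainders of cos(λ·t) and sin(λ·t) are at most |λ|^k|t|^k. Thus ±(X − P) ⪯ ρ^k Z for |t| ≤ ρ. Take X̃ = P + ρ^k Z. The bounds on Z follow from the triangle inequality. □

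Smoothness will come from Plancherel's theorem. Let U be uniform on [0,1]^{n×m}, let v be uniform on [0,1]^m, and let F, G take values in a Hilbert space. For λ ≠ 0,

$$\mathbb E_U\big\|\mathbb E_vF(v)e^{\pm i\lambda\cdot Uv}\big\|^2\le\frac{C\,\mathbb E\|F\|^2}{|\lambda|^{m}},\qquad \mathbb E_v\big\|\mathbb E_UG(U)e^{\pm i\lambda\cdot Uv}\big\|^2\le\frac{C\,\mathbb E\|G\|^2}{|\lambda|^{m}}.\tag{3}$$

For both inequalities, condition on all rows of U except the one for which |λ_i| is largest, and apply Plancherel in the remaining pair of variables.

### D.2 The Main Proof

Put k = κ + 4 and m = 2k + 7, so that 2m + 6 ≤ d. After averaging over unused coordinates, assume d = 2m + 6. Let R = m + 3. We use the targets

$$x_{U,U',s}(v,v',t)=Q(t-s-Uv-U'v'),$$

where v, v′ ∈ [0,1]^m, U, U′ ∈ [0,1]^{6×m} and s, t ∈ [−R,R)⁶. Lemma 2 gives factors A(U,U′,s) and B(v,v′,t) of order at most r + 1.

**Step 1: Normalization.** We rescale the factorization in the spirit of Briët et al. [2015]. Compress both factors to the sum of the ranges of the A's. Choose a matrix of largest determinant in the convex hull of the A's, and make it the identity by a congruence.

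First-order optimality gives tr A ≤ r + 1. Since I is a convex combination of the A's, we also have ∫ tr B ≤ C. For a parameter T ≥ 1, replace B by zero wherever tr B > T. This changes B on a set of measure at most C/T.

**Step 2: Averaging.** Draw U, v′ and t₀ ∈ [0,1]⁶ uniformly, and define

$$\bar A(s)=\mathbb E_{U'}A(U,U',t_0+s-U'v'),\qquad \bar B(t)=\mathbb E_vB(v,v',t_0+t+Uv).$$

For |s|, |t| ≤ 1, the target takes the value Q(t−s) at every pair of arguments appearing in these averages.

Let Δ be the mean of |⟨Ā(s),B̄(t)⟩ − Q(t−s)| over |s|, |t| ≤ ρ, where ρ ≤ 1. The point at which B is evaluated has bounded density. Its joint density with the argument of A is at most Cρ⁻⁶. Consequently,

$$\rho^{-4}\,\mathbb E\Delta\le C(\varepsilon\rho^{-a}+1/T),$$

with a = 4 for uniform approximation and a = 10 for L₁ approximation. The term 1/T accounts for the truncation, since Q(t−s) ≤ Cρ⁴.

By (3) and Parseval's identity,

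$$\mathbb E\sum_\lambda|\lambda|^m\|\hat{\bar A}(\lambda)\|_2^2\le Cr^2,\qquad \mathbb E\sum_\lambda|\lambda|^m\|\hat{\bar B}(\lambda)\|_2^2\le CT^2 .$$

By Markov's inequality, one choice of (U,v′,t₀) satisfies all three bounds without expectations, up to a factor of four.

**Step 3: Polynomial factors.** The series Σ_{λ≠0}|λ|^{2k−m} converges in six dimensions, because 2k − m = −7. Cauchy–Schwarz and Lemma 11, with Y = I, give polynomials Ã and B̃ of degree less than k. They are PSD on the ball of radius ρ, where they satisfy

$$|\langle\tilde A,\tilde B\rangle-\langle\bar A,\bar B\rangle|\le CrT\rho^k .$$

Apply Proposition 8 to ρ⁻⁴Ã(ρ·) and B̃(ρ·). Since Q is homogeneous of degree four,

$$c\le\varepsilon\rho^{-a}+1/T+rT\rho^{\kappa}.$$

Fix T ≥ 4/c and take ρ = (Tε)^{1/a}. This gives r ≥ c′ε^{−κ/a}. □

## E Proof of Theorem 4

### E.1 Oscillation of Multilinear Forms

For a tensor G with b^L entries, write G(y) for the associated multilinear form in y = (y¹,…,y^L). Each y^l is uniform on [0,1]^b, independently of the others. Put c₁ = 1/40000.

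**Lemma 12.** *Let L ≥ 2, b ≥ 2·10⁶L and R, ϑ > 0. For all μ ≥ 1, the set*

$$\{G\in[-R,R]^{b^L}:\ |\mathbb E_ye^{i\mu G(y)}|\ge\vartheta\mu^{-24}\}$$

*has Lebesgue measure at most Cμ^{−c₁b^L}, where C depends on L, b, R and ϑ.*

*Proof.* We prove the bound by induction on L, with c₁ replaced by v_L = 1/20000 − 49(L−2)/b. This suffices, since v_L ≥ c₁.

**Case I: L = 2.** The matrix G contains ⌊b/49⌋² disjoint blocks of order 49. Fix one such block G′, and condition on the coordinates of y that do not index it. The remaining phase is a bilinear form with matrix μG′, plus terms depending on only one of its two arguments. Plancherel's theorem gives

$$|\mathbb E_ye^{i\mu G(y)}|\le C\mu^{-49/2}|\det G'|^{-1/2}.$$

Thus every block of a matrix in our set has |det G′| ≤ C/μ.

The function |det G′|^{−1/2} is locally integrable, as one sees by writing the determinant as the product of the distances from each row to the span of the preceding rows. Each block is therefore confined to a set of measure Cμ^{−1/2}. Finally, ⌊b/49⌋²/2 ≥ b²/20000.

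**Case II: L ≥ 3.** Let G be in the set. Put p = ϑμ⁻²⁴, and let h(u) be the modulus of the expectation conditional on y¹ = u. The compact set {h ≥ p/2} has measure at least p/2.

Choose u₁,…,u_b in this set with the largest absolute determinant. By Cramer's rule, the set lies in the parallelepiped Σ[−1,1]u_i. Hence the absolute determinant is at least 2^{−b−1}p.

The function h is Cμ-Lipschitz. Rounding the u_i to a grid of mesh cμ⁻²⁵ therefore preserves h(u_i) ≥ p/4 and |det(u₁,…,u_b)| ≥ cp. There are at most Cμ^{25b²} possible rounded tuples.

For a fixed tuple, the linear map G ↦ (G(u₁,·),…,G(u_b,·)) has Jacobian at least (cp)^{b^{L−1}}. Each of the b slices belongs to the set of order L−1 with parameters bR and ϑ/4. The total measure is thus at most

$$C\mu^{25b^2+24b^{L-1}-v_{L-1}b^L}\le C\mu^{-v_Lb^L}.\qquad\square$$

### E.2 A Large Family of Quartics in Few Variables

Fix j ≥ 1 and b ≥ 4·10⁶j. Put L = 2j and D = b^{2j}. Let Γ = (Γ¹,…,Γ⁶) consist of six tensors with entries in [0,1], so that Γ(y) ∈ [0,D]⁶. Write ω = (Γ,s), where s ∈ [−D−1,D+1)⁶.

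**Lemma 13.** *There are n ≤ 24·2^{−j}D, a smooth map φ: [0,1]^{Lb} × 𝔹₆ → 𝔹_n, and nonnegative quartics g_ω on ℝⁿ with bounded coefficients, continuous in ω, such that*

$$g_\omega(\varphi(y,t))=Q(t-s-\Gamma(y)).$$

*Proof.* Let S′ be the set of monomials in y¹,…,y^j with degree at most two in each vector. Define S″ in the same way for y^{j+1},…,y^{2j}. Put

$$S=\big(S'\cup t_1S'\cup\dots\cup t_6S'\cup S''\big)\setminus\{1\}.$$

Introduce a variable ξ_π for each π ∈ S, and one more variable ξ₀. The number of variables satisfies

$$n\le8\binom{b+2}{2}^{j}\le8e^{3j/b}\,2^{-j}b^{2j}\le24\cdot2^{-j}D .$$

For each π ∈ S of degree at least two, fix a factorization π = π′π″ within S. Set

$$\Delta(\xi)=\sum_\pi(\xi_\pi-\xi_{\pi'}\xi_{\pi''})^2 .$$

Given ξ, let (y,t) denote its coordinates indexed by monomials of degree one. Induction on the degree shows that |ξ_π − π(y,t)| ≤ C√Δ(ξ) whenever |ξ|² ≤ 2n.

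Write (z,w) = t − s − Γ(y). Every monomial in (y,t) occurring in z_i w_l is a product of at most two members of S. Fix one such expression for each monomial, and replace the members of S by their variables. This gives a 3 × 3 matrix P(ξ) of quadratic polynomials with bounded coefficients. For |ξ|² ≤ 2n,

$$P(\xi)=zw^{\top}+E,\qquad \|E\|_2\le C\sqrt{\Delta(\xi)} .$$

Choose a quadratic form q with q(zwᵀ) = Q(z,w), and define

$$g_\omega(\xi)=q(P(\xi))+M\Delta(\xi)+M(|\xi|^2-n)^2 .$$

If |ξ|² ≤ 2n, then (1) gives

$$q(P)\ge c|z|^2|w|^2-C|z||w|\,\|E\|_2-C\|E\|_2^2\ge-C'\Delta .$$

If |ξ|² > 2n, then |q(P)| ≤ C|ξ|⁴ ≤ 4C(|ξ|² − n)². Hence g_ω ≥ 0 on ℝⁿ for a large constant M.

Define φ by ξ_π = π(y,t) and ξ₀ = (n − Σπ(y,t)²)^{1/2}. The expression under the root is at least one, so φ is smooth. Both penalty terms vanish on its image. Rescaling ξ by √n completes the proof. □

### E.3 One Polynomial Factor Forces a Large Order

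The Fourier estimate below follows the collision argument for leftover hashing against quantum side information [Tomamichel et al., 2011]. Put C₁ = 220/c₁, and let ω be uniformly distributed.

**Lemma 14.** *Let B be a matrix polynomial of degree less than k and order r, PSD on 𝔹_n. Let A(ω) ⪰ 0 be bounded and measurable. If*

$$\mathbb E_\omega\sup_{\xi\in\mathbb B_n}|\langle A(\omega),B(\xi)\rangle-g_\omega(\xi)|\le\delta ,$$

*then δ ≥ c r^{−C₁/D}, where c > 0 depends only on j, b and k.*

*Proof.* After an arbitrarily small perturbation and a congruence, assume ∫B = I. By (2), the coefficients of B have operator norm at most C.

Replace A(ω) by zero whenever the supremum above exceeds one. This increases δ by at most a constant factor. It also ensures that tr A(ω) = ∫⟨A(ω),B⟩ ≤ C.

Extend A periodically in s, and put Ā_y(s) = 𝔼_Γ A(Γ, s − Γ(y)). Its Fourier coefficients are

$$X_y(\lambda)=\mathbb E_\omega A(\omega)e^{-i\lambda\cdot(s+\Gamma(y))}.$$

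Let τ = 𝔼A + I/r, and write X° = τ^{−1/4}Xτ^{−1/4}. Hölder's inequality gives ‖X‖₁² ≤ (tr τ)‖X°‖₂². With ω′ an independent copy of ω, we obtain

$$\mathbb E_y\|X_y(\lambda)\|_1^2\le C\,\mathbb E_{\omega,\omega'}\Big[\langle A(\omega)^\circ,A(\omega')^\circ\rangle\,\big|\mathbb E_ye^{i\lambda\cdot(\Gamma-\Gamma')(y)}\big|\Big].$$

The inner product lies in [0,Cr], because both matrices are PSD and τ ⪰ I/r. Its mean is ‖(𝔼A)°‖₂² ≤ tr τ ≤ C.

The tensor λ·(Γ−Γ′)/|λ|_∞ has bounded entries and density at most one. Split the expectation according to whether this tensor belongs to the set in Lemma 12, with μ = |λ|_∞ and ϑ = 1. For |λ|_∞ ≥ 1, this gives

$$\mathbb E_y\|X_y(\lambda)\|_1^2\le C\big(|\lambda|^{-24}+r|\lambda|^{-c_1D}\big).$$

Put Λ = r^{2/(c₁D)}. Since c₁D ≥ 48, the right side is O(|λ|⁻²⁴) when |λ|_∞ ≥ Λ. For the other frequencies, use ‖X_y(λ)‖₁ ≤ C. Summing over the six-dimensional lattice, we find y such that

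$$\sum_\lambda|\lambda|^5\|X_y(\lambda)\|_1\le C\Lambda^{11}.$$

Fix this y and let ρ ≤ 1. Lemma 11, with Y = I, gives a polynomial Ã of degree at most four. It is PSD and within Cρ⁵Λ¹¹ of Ā_y in trace norm for |s| ≤ ρ.

The map t ↦ B(φ(y,t)) has derivatives of order at most five bounded in operator norm. Let B̃ be its Taylor polynomial of degree four, plus Cρ⁵I. Then B̃ is PSD and within C′ρ⁵ of that map in operator norm for |t| ≤ ρ.

By Lemma 13, g_{(Γ, s−Γ(y))}(φ(y,t)) = Q(t−s). The hypothesis therefore bounds the mean of |⟨Ā_y(s),B(φ(y,t))⟩ − Q(t−s)| over |s|, |t| ≤ ρ by Cδρ⁻⁶. Applying Proposition 8 to ρ⁻⁴Ã(ρ·) and B̃(ρ·), we get

$$c\le\delta\rho^{-10}+\rho\Lambda^{11}.$$

Take ρ to be a small constant multiple of Λ⁻¹¹. Then δ ≥ c′Λ⁻¹¹⁰ = c′r^{−C₁/D}. □

### E.4 The Main Proof

Suppose d ≥ 3n + 14, and let a model of size N approximate 𝒬_d within ε. Put m = d − n and k = ⌊m/2⌋ − n − 1, so that k ≥ 5. For ρ ∈ (0,1), consider the targets

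$$x_{U,\omega}(v,t)=\rho^4g_\omega\big((t-Uv)/\rho\big),$$

where U ∈ [0,1]^{n×m}, v ∈ [0,1]^m and t ∈ [−m−2,m+2)ⁿ. They are nonnegative quartics, with coefficients bounded independently of ρ. Lemma 2 gives factors A(U,ω) and B(v,t) that approximate them within Cε. These factors lie in a space of block-diagonal symmetric matrices of dimension N + 1.

**Step 1: A Euclidean norm.** Let Y_U = 𝔼_ω A(U,ω) + ιI, where ι > 0 is so small that ι tr B ≤ 1 everywhere. On the space of block-diagonal symmetric matrices, define

$$\|E\|_*=\sup_U\|Y_U^{1/2}EY_U^{1/2}\|_1 .$$

Since B ⪰ 0, we have ‖B(v,t)‖_\* = sup_U ⟨Y_U,B(v,t)⟩ ≤ C. John's ellipsoid theorem gives a Euclidean norm with

$$\|E\|_*\le\|E\|_{\mathrm H}\le\sqrt{N+1}\,\|E\|_* .$$

Thus ‖B(v,t)‖_H ≤ C√N. We use the complexification of this norm for Fourier coefficients.

**Step 2: Smoothing B.** Extend B periodically in t, and put B̄_U(t) = 𝔼_v B(v, t+Uv). By (3),

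$$\mathbb E_U\|\hat{\bar B}_U(\lambda)\|_{\mathrm H}\le C\sqrt N\,|\lambda|^{-m/2}.$$

Since m/2 − k > n, we can fix U such that

$$\sum_\lambda|\lambda|^k\|Y_U^{1/2}\hat{\bar B}_U(\lambda)Y_U^{1/2}\|_1\le C\sqrt N .$$

Lemma 11, with Y = Y_U, gives a polynomial B̃ of degree less than k and a matrix Z ⪰ 0 such that

$$\bar B_U\preceq\tilde B\preceq\bar B_U+2\rho^kZ\quad(|t|\le\rho),\qquad \mathbb E_\omega\langle A(U,\omega),Z\rangle\le C\sqrt N .$$

For |t| ≤ ρ, the quantity ⟨A(U,ω),B̄_U(t)⟩ is within Cε of ρ⁴g_ω(t/ρ). Hence ρ⁻⁴A(U,ω) and ξ ↦ B̃(ρξ) satisfy the hypothesis of Lemma 14. Their order is at most N + 1, and we may take

$$\delta=C\rho^{-4}\big(\varepsilon+\sqrt N\rho^k\big).$$

**Step 3: The exponent.** Choose ρ = (ε/√N)^{1/k}. Lemma 14 yields ε^{1−4/k}N^{2/k} ≥ cN^{−C₁/D}. Therefore N ≥ cε^{−γ}, where

$$\gamma=\frac{k-4}{2+C_1k/D}\ge\frac{d-3n-11}{4+C_1d/D}.$$

Given η > 0, which we may assume is less than one, fix j so large that

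$$\frac{1-144\cdot2^{-j/2}}{4+C_12^{-j/2}}>\frac{1-\eta}{4}.$$

For each d, let b be the least integer with b^{2j} ≥ 2^{j/2}d. For all large d, we have b ≥ 4·10⁶j and D ≤ 2·2^{j/2}d. Lemma 13 then gives n ≤ 48·2^{−j/2}d, while d/D ≤ 2^{−j/2}. It follows that d ≥ 3n + 14 and γ ≥ (1−η)d/4 for all sufficiently large d. □
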